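\documentclass[12pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Local limit theorems for products of randomly rotated matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the product of two unitary or two positive definite matrices, and the sum of two Hermitian matrices, one of which is conjugated by a Haar unitary. We prove that at every fixed point of the bulk the rescaled eigenvalues converge in distribution to the sine process. The only assumption is that the two spectral distributions converge weakly to probability measures which are not point masses and are not both supported on two points. The same conclusion follows for products of independently rotated matrices from any infinitesimal triangular array whose free multiplicative convolutions converge, with no relation between the number of factors and the dimension.
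\end{abstract}
\maketitle

\section{Introduction}

Let $A$ and $B_0$ be $N\times N$ matrices, let $U$ be a Haar distributed unitary matrix, and put $B=UB_0U^*$. According as $A$ and $B_0$ are unitary, positive definite, or Hermitian, we form
\begin{equation}\label{models}
AB,\qquad A^{1/2}BA^{1/2},\qquad\text{or}\qquad A+B.
\end{equation}
Suppose that the spectral distributions of $A$ and $B_0$ converge weakly, as $N\to\infty$, to probability measures $\mu_1$ and $\mu_2$ on the circle $\T$, on $\R_+=(0,+\infty)$, or on $\R$, respectively. By Voiculescu's theorem \cite{Vo}, the spectral distribution of \eqref{models} converges to $\nu=\mu_1\boxtimes\mu_2$ in the first two cases and to $\nu=\mu_1\boxplus\mu_2$ in the third. Bercovici and Wang \cite{BW} found exactly when the free multiplicative convolutions of the rows of an infinitesimal array converge. Their theorems require no moments, no bounds on supports and no regularity. It is natural to ask whether, in the same generality, the individual eigenvalues of the corresponding matrix products obey a limit law.

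Call $E\in\R$ a \emph{bulk point} of a measure $\nu$ on $\R$ or $\R_+$ if $\int(t-E-i\eta)^{-1}d\nu(t)$ has a finite limit as $\eta\downarrow0$, with imaginary part $\pi\rho>0$. On $\T$ we ask that $\int(E+zt)(E-zt)^{-1}d\nu(t)$ have a finite limit as $z\uparrow1$, with real part $2\pi\rho>0$. The number $\rho$ is the density of $\nu$ at $E$. Any point near which $\nu$ has a positive H\"older continuous density is a bulk point. By Fatou's theorem, bulk points carry the whole absolutely continuous part of $\nu$. We say that a sequence of random matrices with eigenvalues $\lambda_j$ has \emph{sine statistics at} $E$ if the point process
\[
\{N\rho(\lambda_j-E)\},\qquad\text{or}\quad\{N\rho\arg(\lambda_j/E)\}\quad\text{on }\T,
\]
converges in distribution, for the vague topology, to the determinantal process with kernel $\sin\pi(x-y)/\pi(x-y)$.

We will show that the matrices \eqref{models} have sine statistics at every bulk point of $\nu$, provided that
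\begin{equation}\tag{H}
\begin{gathered}
\text{neither $\mu_1$ nor $\mu_2$ is a point mass, and at least one}\\
\text{of them has three or more points in its support.}
\end{gathered}
\end{equation}
The matrices need not be bounded, no rate of convergence is assumed, and $\nu$ may have atoms and any number of gaps. Neither part of (H) can be omitted. If $B_0$ is scalar there is no randomness. If $A$ and $B_0$ are symmetries of trace zero, then $\nu$ is Haar measure, but the spectrum of $AB$ is symmetric about $E=1$. Because only weak convergence is needed, the result applies to triangular arrays: whenever the spectral distributions of the factors satisfy the convergence criteria of \cite{BW}, the product of the independently rotated factors has sine statistics at every bulk point of the limit.

For sums, sine statistics were proved by Che and Landon \cite{CL} for bounded summands whose spectra satisfy additional regularity assumptions. Their proof uses the optimal local law of Bao, Erd\H{o}s and Schnelli \cite{BES} and Dyson Brownian motion. It also gives convergence of correlation functions and covers orthogonal conjugation, neither of which is considered here. Local laws for positive products appear in \cite{DJ}, universality for perturbative several-matrix models in \cite{FG}, and matrix models for the $\boxtimes$-infinitely divisible laws on $\T$ in \cite{Ce}.

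Our argument uses neither an optimal local law nor Dyson Brownian motion. We estimate resolvents only down to the scale $N^{-5/9}$, by the method of Pastur, Vasilchuk and Kargin \cite{PV,Ka}. As in the work of Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES}, a bound on a product of two resolvents then controls individual eigenvectors. With this control, one integration by parts on the unitary group becomes the loop equation of the sine process. The idea that loop equations characterize local limits is found in the work of Bourgade and Huang \cite{BH}. We prove a version which requires no a priori moment bounds or rigidity. It uses random Herglotz functions as in \cite{AW}, conditional measures as in \cite{Bu,KM}, and Lubinsky's idea \cite{Lu} of recognizing a limiting kernel by its exponential type.

Section 2 contains the analytic tools and the characterization of the sine process. Unitary products are treated in Section 3. In Section 4 we reduce positive products and sums to the unitary case, and Section 5 is devoted to infinitesimal arrays.

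\section{Preliminaries}

We write $\tau=N^{-1}\Tr$ and $\|Y\|_p^p=\tau(|Y|^p)$, and $\|Y\|$ is the operator norm. The letter $C$ denotes constants independent of $N$, and $o_P(1)$ denotes quantities which tend to zero in probability. The open unit disk and the open upper and lower half-planes are $\D$, $\C^+$ and $\C^-$.

For a probability measure $\mu$ on $\T$, set
\[
f_\mu(\omega)=\int\frac{t\,d\mu(t)}{1-\omega t}\bigg/\int\frac{d\mu(t)}{1-\omega t},\qquad\omega\in\D.
\]
The Herglotz integral of $\mu$ is $(1+\omega f_\mu)/(1-\omega f_\mu)$. Hence $f_\mu$ maps $\D$ into $\D$ unless $\mu$ is a point mass, and it is an automorphism only if $\mu$ is supported on two points. The subordination theorem \cite{Bi,BB} says that for $z\in\D$ the system
\begin{equation}\label{sub}
\omega_2=zf_{\mu_1}(\omega_1),\qquad\omega_1=zf_{\mu_2}(\omega_2)
\end{equation}
has a unique solution in $\D^2$, and that $\nu=\mu_1\boxtimes\mu_2$ satisfies
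\begin{equation}\label{sub2}
\int\frac{d\nu(t)}{1-zt}=\int\frac{d\mu_1(t)}{1-\omega_1t}=\frac1{1-\omega_1\omega_2/z}.
\end{equation}
(Measures with vanishing first moment are included by approximation.)

\begin{lem}\label{bulk}
Assume \textup{(H)}. The point $1$ is a bulk point of $\nu$ if and only if \eqref{sub} has a solution in $\D^2$ for $z=1$. In that case the solution is continuous for $z\in[0,1]$, we have $z^2f_{\mu_1}'(\omega_1)f_{\mu_2}'(\omega_2)\neq1$ on this interval, and
\begin{equation}\label{rho}
2\pi\rho=\int\frac{1-|\omega_1(1)|^2}{|1-\omega_1(1)t|^2}\,d\mu_1(t).
\end{equation}
\end{lem}

\begin{proof}
If $1$ is a bulk point, \eqref{sub2} shows that $|\omega_1\omega_2|$ has a limit smaller than one as $z\uparrow1$. A cluster point of $(\omega_1,\omega_2)$ therefore has one coordinate in $\D$. By \eqref{sub} the other coordinate is in $\D$ too, and we have a solution for $z=1$.

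Conversely, suppose that such a solution exists. For $z\in[0,1]$, the point $\omega_1$ is fixed by the map $\omega\mapsto zf_{\mu_2}(zf_{\mu_1}(\omega))$, which by (H) is not an automorphism of $\D$. Its derivative at $\omega_1$ thus has modulus less than one. The implicit function theorem gives continuity, and \eqref{sub2} gives the remaining assertions.
\end{proof}

For a smooth function of $U$, let $D_\xi$ be the derivative along $U\mapsto e^{s\xi}U$, $\xi^*=-\xi$, extended complex linearly to all matrices $\xi$. Thus $D_\xi B=\xi B-B\xi$. If $Z$ is a matrix-valued function with $D_\xi Z=\sum_jX_j\xi Y_j$, put $\dv Z=\sum_j\tau(X_j)\tau(Y_j)$. For every smooth scalar function $\Phi$ we have
\begin{equation}\label{ward}
\E[\Phi\dv Z]+N^{-2}\,\E[D_Z\Phi]=0.
\end{equation}
This follows by summing $\E D_\xi(\Phi\Tr(\xi^*Z))=0$ over an orthonormal basis of skew-Hermitian matrices $\xi$. If $\Phi$ depends only on $B$ and $D_\xi\Phi=\tau(\xi Y)$, the Poincar\'e inequality on $SU(N)$ \cite[Section 4.4]{AGZ} gives
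\begin{equation}\label{poinc}
\Var\Phi\le CN^{-2}\,\E\|Y\|_2^2.
\end{equation}

It remains to describe how the sine process will be recognized. Let $\mathcal N$ be the set of functions
\[
M(\zeta)=a+b\zeta+\sum_{x\in X}\left(\frac1{x-\zeta}-\frac x{1+x^2}\right),\qquad\zeta\in\C\setminus\R,
\]
where $a\in\R$, $b\ge0$, and $X\subset\R$ is a multiset with $\sum(1+x^2)^{-1}<\infty$. We use the topology of locally uniform convergence. Then $X$ depends continuously on $M$, and each set $\{M:|M(\zeta)|\le K\}$ is compact. A \emph{test function} $\Phi$ on $\mathcal N$ is a smooth function of finitely many values of $M$ which vanishes when $|M(i)|$ is large. For $f(t)=(t-\zeta)^{-1}$, define $\partial_f\Phi$ by the chain rule, using $\overline{M(\zeta')}=M(\overline{\zeta'})$ and
\[
\partial_fM(\zeta')=-\sum_{x\in X}\frac{f(x)}{(x-\zeta')^2}.
\]
The last sum is a second divided difference of $M$, so $\partial_f\Phi$ is bounded and continuous on $\mathcal N$.

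\begin{thm}\label{char}
Let $\rho>0$, and let $M$ be a random element of $\mathcal N$ such that
\begin{equation}\label{loop}
\E[(M(\zeta)^2+\pi^2\rho^2)\Phi]=\E[\partial_f\Phi],\qquad f(t)=(t-\zeta)^{-1},
\end{equation}
for all $\zeta\in\C\setminus\R$ and all test functions $\Phi$. Then $X$ is the determinantal process with kernel $K_\rho(x,y)=\sin\pi\rho(x-y)/\pi(x-y)$.
\end{thm}

\begin{proof}
Put $c=\pi\rho$.

\emph{Step 1: moments.} Let $\Im\zeta=T>0$ and write $M=M(\zeta)$. Both $\partial_fM$ and $\partial_f\overline M$ have modulus at most $\Im M/T^2$. Take a smooth cutoff $\chi$, equal to one on $[0,1]$, and apply \eqref{loop} to
\[
\Phi=\chi(|M|^2/K^2)\,\overline{(M-ic)}/(M+ic).
\]
For $\Im M\ge0$ the gradient of this function is $O(1/|M+ic|)$, uniformly in $K\ge1$. Letting $K\to\infty$, we obtain the first of the estimates
\begin{equation}\label{mom}
\E|M(\zeta)-ic|^2\le CT^{-2},\qquad|\E M(\zeta)-ic|\le CT^{-2}.
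\end{equation}
The choice $\Phi=\chi(|M|^2/K^2)$ now gives $\E(M^2+c^2)=0$. Equivalently, $2ic\,\E(M-ic)=-\E(M-ic)^2$, which proves the second estimate. In particular, $b=0$ almost surely.

\emph{Step 2: conditional distributions.} Let $\mathcal S$ be the space of smooth functions on the circle $\R\cup\{\infty\}$ which vanish at $\infty$. For $g\in\mathcal S$, set $\alpha(g)=\lim_{t\to\infty}tg(t)$ and
\[
\langle g\rangle=\alpha(g)M(i)+\sum_{x\in X}\left(g(x)-\frac{\alpha(g)}{x-i}\right).
\]
Then $\langle(t-\zeta)^{-1}\rangle=M(\zeta)$ and $|\langle g\rangle|\le C|M(i)|\,\|g\|_{C^2}$. For $f\in\mathcal S$, the divided difference $f[s,t]=(f(s)-f(t))/(s-t)$ is smooth on the torus and vanishes when $s$ or $t$ is $\infty$. Denote by $\langle\!\langle f\rangle\!\rangle$ the result of applying $\langle\cdot\rangle$ in both variables. It equals $-M(\zeta)^2$ for $f=(t-\zeta)^{-1}$. Such functions span a dense subspace of $\mathcal S$, so \eqref{loop} extends by bounded convergence to
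\begin{equation}\label{loop2}
\E\big[(\langle\!\langle f\rangle\!\rangle-c^2\alpha(f))\Phi+\partial_f\Phi\big]=0,\qquad f\in\mathcal S.
\end{equation}
Here $\Phi$ may be any smooth function of finitely many variables $\langle g\rangle$ which vanishes for large $|M(i)|$, and $\partial_f\langle g\rangle=\langle fg'\rangle$.

Fix $L>0$ such that $\pm L\notin X$ almost surely. Let $y_1,\dots,y_n$ be the points of $X$ in $J=(-L,L)$. Define $M_J(\zeta)=M(\zeta)-\sum_j(y_j-\zeta)^{-1}$, and let $\Xi$ be the entire function with $\Xi'/\Xi=-M_J$ and $\Xi(0)=1$. Let $\mathcal F_L$ be the $\sigma$-field generated by those $\langle g\rangle$ for which $g$ is constant on $J$. Both $n$ and $M_J$ are $\mathcal F_L$-measurable. For $f\in C_c^\infty(J)$ these generators are annihilated by $\partial_f$, and
\[
\langle\!\langle f\rangle\!\rangle=\sum_{j,k}f[y_j,y_k]+2\sum_jf(y_j)\frac{\Xi'(y_j)}{\Xi(y_j)}.
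\]
Moreover, $|M(i)|$ is bounded in terms of finitely many of the generators. We may therefore condition on $\mathcal F_L$ in \eqref{loop2}. Using a countable dense family of functions, we find that almost surely the conditional law $\pi_L$ of $(y_j)$ satisfies
\begin{equation}\label{cond}
\int\Big(\langle\!\langle f\rangle\!\rangle\Phi+\sum_jf(y_j)\frac{\partial\Phi}{\partial y_j}\Big)d\pi_L=0
\end{equation}
whenever $f\in C_c^\infty(J)$ and $\Phi$ is a smooth function of finitely many sums $\sum_jg(y_j)$, $g\in C_c^\infty(J)$.

Lift $\pi_L$ to a unitarily invariant measure $\widetilde\pi_L$ on the convex set $\Omega$ of Hermitian $n\times n$ matrices $Y$ with spectrum in $J$. Put $h(Y)=\det\Xi(Y)^2$. The Euclidean divergence of the field $f(Y)$ is $\sum_{j,k}f[y_j,y_k]$. Thus the integrand in \eqref{cond} is $h^{-1}$ times the divergence of $h\Phi f(Y)$. A polynomial field which commutes with unitary conjugation is a combination of powers of $Y$ whose coefficients are polynomials in the traces $\Tr Y^k$. After multiplication by a cutoff depending on some $\Tr g(Y)$, such fields approximate in $C^1$ every equivariant field with compact support in $\Omega$. By averaging over $U(n)$, it follows that $h^{-1}\widetilde\pi_L$ annihilates the divergence of every smooth field with compact support in $\Omega$. Hence it is a multiple of Lebesgue measure, and $\pi_L$ has density proportional to
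\[
\prod_{j<k}(y_j-y_k)^2\prod_j\Xi(y_j)^2.
\]
In other words, given $\mathcal F_L$, the process $X\cap J$ is determinantal. Its kernel $K^L$ is the reproducing kernel of
\[
\mathcal H_L=\{p\,\Xi:\ p\text{ a polynomial of degree}<n\}\subset L^2(J).
\]

\emph{Step 3: an upper bound for the kernel.} Let $L\to\infty$ along a sequence which grows at least geometrically. By \eqref{mom}, the Borel--Cantelli lemma and Vitali's theorem, almost surely $M(L\zeta)\to ic$ locally uniformly on $\C^+$. We work on this event. The measures $L^{-1}\sum_x\delta_{x/L}$ converge vaguely to $\rho\,dt$, so $n/L\to2\rho$ and
\[
M_J(L\zeta)\to ic-\rho\int_{-1}^1\frac{dt}{t-\zeta},\qquad\zeta\in\C^+.
\]
These Herglotz functions are analytic across $(-1,1)$, and therefore they converge locally uniformly on $\D$. Integration gives, locally uniformly on $\D$,
\begin{equation}\label{Xi}
\frac1L\log|\Xi(L\zeta)|\to c|\Im\zeta|-V(\zeta)+V(0),\qquad V(\zeta)=\rho\int_{-1}^1\log|\zeta-t|\,dt.
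\end{equation}

Let $F$ belong to the unit ball of $\mathcal H_L$, and fix $\varepsilon>0$. By averaging over translates, we can choose $n$ nodes $t_j$ in $(1-\varepsilon)J$, with spacing $d=2(1-\varepsilon)L/n$, such that $|F(t_j)|^2\le1/d$. Lagrange's formula reads
\[
F(z)=\sum_jF(t_j)\frac{\Xi(z)}{\Xi(t_j)}\prod_{k\ne j}\frac{z-t_k}{t_j-t_k}.
\]
Let $V_\varepsilon$ be the logarithmic potential of the uniform measure of mass $2\rho$ on $[-1+\varepsilon,1-\varepsilon]$. For $z=L\zeta$, $|\zeta|\le1/2$, comparison of sums with integrals bounds the last product by $\exp(L[V_\varepsilon(\zeta)-V_\varepsilon(t_j/L)+o(1)])$. Since $V_\varepsilon\to V$ uniformly as $\varepsilon\to0$, \eqref{Xi} yields
\[
|F(z)|\le\exp(c|\Im z|+o(L)),\qquad|z|\le L/2,
\]
uniformly in $F$.

For a unit vector $\varphi\in L^2(0,1)$, consider $e^{icz}\int_0^1F(z+t)\varphi(t)\,dt$ on the upper half-disk of radius $L/3$. It is bounded by $1$ on the diameter and by $e^{o(L)}$ on the semicircle. For $|z|\le L/6$, the semicircle has harmonic measure $O(\Im z/L)$. The lower half-disk is treated similarly, and we obtain
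\[
\Big(\int_0^1|F(z+t)|^2dt\Big)^{1/2}\le e^{(c+o(1))|\Im z|},\qquad|z|\le L/6.
\]
Thus the unit balls of the spaces $\mathcal H_L$ form a normal family. Every limit as $L\to\infty$ has exponential type at most $c$ and norm at most one in $L^2(\R)$. So it lies in the unit ball of the Paley--Wiener space with reproducing kernel $K_\rho$. Since $\sum a_j\overline{a_k}K^L(x_j,x_k)=\sup_F|\sum a_jF(x_j)|^2$, the kernels $K^L$ form a normal family, and $K_\rho-K$ is positive semidefinite for each limit $K$.

\emph{Step 4: equality.} Let $\Lambda$ be the intensity measure of $X$, which is locally finite by \eqref{mom}. For a bounded interval $I$, the variables $\int_IK^L(x,x)dx=\E[\#(X\cap I)\mid\mathcal F_L]$ are uniformly integrable, and their upper limit is at most $\rho|I|$. Hence $\Lambda\le\rho\,dx$. On the other hand, \eqref{mom} gives
\[
\int\frac{T^2}{x^2+T^2}\,(\rho\,dx-d\Lambda(x))=T\big(c-\E\Im M(iT)\big)=O(1/T),
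\]
so $\Lambda=\rho\,dx$. Consequently $\int_IK^L(x,x)dx\to\rho|I|$ in $L^1$. Along a subsequence this holds almost surely for all rational intervals. Every limit $K_\rho-K$ then vanishes on the diagonal, hence identically. Finally, for continuous $\varphi:\R\to[0,1]$ with compact support, bounded convergence gives
\[
\E\prod_{x\in X}(1-\varphi(x))=\lim_L\E\det(1-\varphi K^L)=\det(1-\varphi K_\rho).\qedhere
\]
\end{proof}

\section{Products on $\T$}

In this section $A$ and $B_0$ are diagonal unitary matrices whose spectral distributions converge to measures $\mu_1,\mu_2$ satisfying (H), and $1$ is a bulk point of $\mu_1\boxtimes\mu_2$. We write $\omega_j=\omega_j(1)$ and set
\[
W=AB,\qquad R=R(z)=(1-zW)^{-1},\qquad m_x=\tau(xR),\qquad m=\tau(R),
\]
\[
r=(1-\omega_1A)^{-1},\qquad\eta=N^{-5/9},\qquad\delta=N^{-2}\eta^{-3}=N^{-1/3}.
\]
Here $x$ is either a deterministic diagonal matrix or a deterministic function of $B$, with norm bounded independently of $N$. For $|z|\neq1$ we have $R(1/\bar z)=1-R(z)^*$ and
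\begin{equation}\label{DR}
D_\xi R=RA\xi A^*(R-1)-(R-1)\xi R.
\end{equation}
For $z\in[0,1-\eta]$, put $P=R+R^*-1=(1-z^2)|R|^2$. Then $\Re m\ge1/2$, $\|R\|\le1/\eta$ and $|R|^2\le P/\eta$. Thus \eqref{poinc} implies
\begin{equation}\label{var1}
\Var m_x\le C\delta\,\E\tau(P)\le C\delta|\E m|.
\end{equation}
Define
\[
w_1=\frac{z\E m_B}{\E m},\qquad w_2=\frac{z\E m_A}{\E m},\qquad r_1=(1-w_1A)^{-1},\qquad r_2=(1-w_2B)^{-1}.
\]

\begin{lem}\label{meso}
Uniformly for $z\in[0,1-\eta]$ we have $w_j-\omega_j(z)\to0$ and $\Var m_x=O(\delta)$. If $x$ is diagonal, then $\E m_x=\tau(xr_1)+O(\delta)$.
\end{lem}

\begin{proof}
For diagonal $x$, formula \eqref{DR} gives
\begin{equation}\label{div1}
\dv(A^*RAx)=m(m_x-\tau(x))-(m_{A^*}-\tau(A^*))m_{Ax},
\end{equation}
and $m_{A^*}-\tau(A^*)=zm_B$. This expression has mean zero by \eqref{ward}. If $|w_1|<1$, we may replace $x$ by $xr_1$ and obtain the exact identity
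\begin{equation}\label{exact}
\E m_x=\tau(xr_1)+e(xr_1),\qquad e(x)=\frac{\Cov(m_{A^*},m_{Ax})-\Cov(m,m_x)}{\E m},
\end{equation}
where the covariance is bilinear. By \eqref{var1}, $e(x)=O(\delta)$. Replacing $AB$ by $BA$ does not change $m_x$. Hence, after conjugation by $U^*$, the roles of the factors can be exchanged, and \eqref{exact} also holds with $B,r_2$ in place of $A,r_1$ when $x$ is a function of $B$.

Take $x=1,A$ in the first identity and $x=1,B$ in the second. As long as $(w_1,w_2)$ lies in a fixed compact subset of $\D^2$, we find
\[
w_2=zf_{\mu_1}(w_1)+o(1),\qquad w_1=zf_{\mu_2}(w_2)+o(1),
\]
uniformly in $z$. By Lemma \ref{bulk}, the Jacobian of \eqref{sub} is uniformly invertible along $[0,1]$. Thus, if $(w_1,w_2)$ is within a small fixed distance of $(\omega_1(z),\omega_2(z))$, it is within distance $o(1)$. The two pairs are continuous in $z$ and agree at $z=0$, which proves the first assertion. The others follow from \eqref{exact} and \eqref{var1}.
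\end{proof}

From now on $P$, $w_j$ and $r_j$ are evaluated at $z=1-\eta$. Let $e^{i\theta_q}$, $\theta_q\in(-\pi,\pi]$, be the eigenvalues of $W$. Subscripts $p,q$ denote matrix entries in an orthonormal eigenbasis of $W$. For a diagonal matrix $y$, put
\[
\kappa_y=\frac{\tau(y|r_1|^2)}{\tau(|r_1|^2)},\qquad y^\circ=y-\kappa_y,\qquad\varepsilon_y^2=\eta^2\sum_{p,q}|y^\circ_{pq}|^2P_{pp}P_{qq}.
\]
Note that $\eta P_{qq}\ge1/2$ when $|\theta_q|\le\eta$. The next lemma therefore shows that $y$ is almost scalar on the corresponding spectral subspace.

\begin{lem}\label{que}
For every bounded sequence of deterministic diagonal matrices $y$, we have $\E\varepsilon_y^2\le CN^{-1/9}$.
\end{lem}

\begin{proof}
We may assume that $y=y^*$ and $\kappa_y=0$. Let $z=1-\eta$ and $R'=R(1/z)=1-R^*$, so that $P=R-R'$. Since $N\eta^2=N^{-1/9}$, we must show that $\mathcal P=\E\tau(yPyP)$ is bounded.

Each of $R,R-1,R',R'-1$ is the product of $|R|$ with a function of $W$ of norm at most one. Let $R_1,R_2$ be among these four matrices. By \eqref{DR}, we have $D_\xi\tau(xR_1yR_2)=\tau(\xi Y)$, where
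\[
\|Y\|_2^2\le C\eta^{-2}\big\||R|\,y\,|R|\big\|_2^2\le C\eta^{-4}\tau(yPyP).
\]
Consequently
\begin{equation}\label{var2}
\Var\tau(xR_1yR_2)\le C\delta\mathcal P/\eta.
\end{equation}
If $y$ is replaced by an arbitrary bounded diagonal matrix $y'$, the same calculation gives variance $O(\delta/\eta^2)$, and the mean is $O(1/\eta)$. Put
\[
K=1+\delta(\mathcal P/\eta)^{1/2}.
\]

We first bound $\E\tau(yRyR')$. For diagonal $x$ and $y'$, the divergence of $A^*Ry'R'Ax$ is
\begin{multline*}
m\,\tau(x(R-1)y'R')-zm_B\,\tau(AxRy'R')\\
+\tau(Ry'R')\,\tau(x(R'-1))-\tau(A^*Ry'(R'-1))\,\tau(AxR').
\end{multline*}
Choose $x=yr_1$. Since $\tau(y|r_1|^2)=0$, Lemma \ref{meso} gives
\[
\E\tau(x(R'-1))=-\tau(xr_1^*)+O(\delta)=O(\delta),\quad
\E\tau(AxR')=-\overline{w_1}\,\tau(xr_1^*)+O(\delta)=O(\delta).
\]
The divergence has mean zero. Factoring the four expectations, we get
\begin{equation}\label{two}
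|\E\tau(yRy'R')|\le C+C\delta\big(|\E\tau(Ry'R')|+|\E\tau(A^*Ry'R')|\big)+C\mathcal C,
\end{equation}
where $\mathcal C$ is the sum of the moduli of the four covariances. For general $y'$, the right side is $O(1+\delta/\eta)$. The transpose of $B$ has the same law as $B$, so the transpose of $W$ has the same law as $A^*WA$. It follows that
\[
\E\tau(y'RyR')=\E\tau(yRy'R')=O(1+\delta/\eta).
\]
Now use \eqref{two} with $y'=y$, inserting this last estimate for $y'=1$ and $y'=A^*$. By \eqref{var2}, $\mathcal C=O(K)$. Since $\delta^2/\eta\to0$, we obtain $\E\tau(yRyR')=O(K)$.

To bound $\E\tau(yRyR)$, replace $A$ by $e^{isy}A$ in \eqref{exact} and in its counterpart for $B$, and differentiate at $s=0$. Denoting this derivative by a dot, we have $\dot R=iRy(R-1)$. By \eqref{var1} and \eqref{var2}, the derivatives of the error terms $e$ are
\[
O\big(K+\delta(|\dot w_1|+|\dot w_2|+|\E\dot m|)\big).
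\]
The identity for $x=1$ gives $|\E\dot m|\le C(K+|\dot w_1|+|\dot w_2|)$. The quotients of the identities for $x=A,1$ and for $x=B,1$ then give
\begin{align*}
\dot w_2&=f'_{\mu_1}(\omega_1)\dot w_1+O(K)+o(|\dot w_1|+|\dot w_2|),\\
\dot w_1&=f'_{\mu_2}(\omega_2)\dot w_2+O(K)+o(|\dot w_1|+|\dot w_2|).
\end{align*}
By Lemma \ref{bulk}, $\dot w_j=O(K)$. The identity for $x=y$ now yields $\E\tau(yRy(R-1))=O(K)$. As $\E\tau(y^2R)$ is bounded, both $\E\tau(yRyR)$ and $\E\tau(yR'yR')$ are $O(K)$.

We have proved that $\mathcal P\le C+C\delta(\mathcal P/\eta)^{1/2}$. Hence $\mathcal P\le C(1+\delta^2/\eta)\le C$.
\end{proof}

We pass to the scale $1/N$. Put $x_q=N\theta_q$ and $m_0=(1-\omega_1\omega_2)^{-1}=\lim\tau(r)$, so that $\Re m_0=\frac12+\pi\rho$. For $z=e^{-i\zeta/N}$, define
\[
M_N(\zeta)=\frac{m(z)-\frac12}{i}-\Im m_0=\frac1{2N}\sum_q\cot\frac{x_q-\zeta}{2N}-\Im m_0.
\]
This function belongs to $\mathcal N$, with $X=\{x_q\}+2\pi N\mathbb Z$. For fixed nonreal $\zeta$ and large $N$,
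\begin{equation}\label{norms}
\|R\|\le\frac{CN}{|\Im\zeta|},\qquad\|R\|_2^2\le\frac{CN|\Im M_N(\zeta)|}{|\Im\zeta|},
\end{equation}
with an absolute constant $C$. Since $\mu_1$ is not a point mass,
\[
\gamma=\lim_{N\to\infty}(1-|\kappa_A|^2)>0.
\]

\begin{lem}\label{micro}
Fix $\zeta,\zeta'\in\C\setminus\R$, and let $z=e^{-i\zeta/N}$ and $Z=A^*R(z)A$. For bounded diagonal $y$,
\begin{align}
m_y(z)&=\tau(yr)+\kappa_y(m(z)-m_0)+o_P(1)(1+|M_N(\zeta)|),\label{m1}\\
\dv Z&=-\gamma(M_N(\zeta)^2+\pi^2\rho^2)+o_P(1)(1+|M_N(\zeta)|^2),\label{m2}\\
N^{-2}D_ZM_N(\zeta')&=\gamma\,\partial_fM_N(\zeta')+o_P(1)(1+|M_N(i)|),\label{m3}
\end{align}
where $f(t)=(t-\zeta)^{-1}$.
\end{lem}

\begin{proof}
Let $z_j=1-j\eta$ for $j=1,2$. Lemma \ref{meso} gives $m_{y^\circ}(z_j)=\tau(y^\circ r)+o_P(1)$. The affine function which agrees with $m_{y^\circ}$ at $z_1$ and $z_2$ therefore takes the value $\tau(y^\circ r)+o_P(1)$ at $z$. The interpolation error is
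\[
(z-z_1)(z-z_2)\,\tau\big(y^\circ W^2R(z_1)R(z_2)R(z)\big).
\]
By the Cauchy--Schwarz inequality and \eqref{norms}, its modulus is at most
\[
\frac CN\sum_q|y^\circ_{qq}|\,\eta P_{qq}\,|R(z)_{qq}|\le C\varepsilon_y|M_N(\zeta)|^{1/2}.
\]
Now \eqref{m1} follows from Lemma \ref{que}.

By \eqref{div1}, $\dv Z=m(m-1)-(m_{A^*}-\tau(A^*))m_A$. Substitution of \eqref{m1} gives, up to the stated error, a fixed quadratic polynomial in $m$ with leading coefficient $\gamma$. It vanishes at $m=m_0$, because $\tau(A^*(r-1))\to\omega_1m_0$ and $\tau(Ar)\to\omega_2m_0$. By \eqref{rho}, we have $2\pi\rho\kappa_y=\tau(y(r+r^*-1))+o(1)$. Hence, at $m=m_0-2\pi\rho=1-\overline{m_0}$, the main term in \eqref{m1} becomes $\tau(y(1-r^*))$. The value of the polynomial there is the complex conjugate of its value at $m_0$, so this point is the second root. Since $m-m_0=iM_N-\pi\rho$, we obtain \eqref{m2}.

Finally, put $z'=e^{-i\zeta'/N}$ and $Q=R(z')(R(z')-1)$. By \eqref{DR},
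\[
D_Zm(z')=\tau(RQ)-\tau(A^*RAQ)=\frac1N\sum_{p,q}(\delta_{pq}-|A_{pq}|^2)R_{pp}Q_{qq},
\]
where
\[
\frac{R_{pp}}N=\frac i{x_p-\zeta}+O(N^{-1}),\qquad\frac{Q_{qq}}{N^2}=-\frac1{(x_q-\zeta')^2}+O(N^{-2}).
\]
If $|A_{pq}|^2$ is replaced by $|\kappa_A|^2\delta_{pq}$, these formulas give \eqref{m3}. The replacement changes $N^{-2}D_Zm(z')$ by at most
\[
C\sum_q\frac1{1+x_q^2}\Big(|A^\circ_{qq}|+\sum_p\frac{|A^\circ_{pq}|^2}{1+|x_p|}\Big).
\]
For $|x_q|\le N\eta$, the expression in parentheses is $O(\varepsilon_A+\varepsilon_A^2+(N\eta)^{-1})$. Also $\sum_q(1+x_q^2)^{-1}\le\Im M_N(i)$. For the other indices the expression in parentheses is bounded, and they contribute $O(\tau(P)/N\eta)=o_P(1)$.
\end{proof}

\begin{thm}\label{circle}
Let $A$ and $B_0$ be unitary matrices whose spectral distributions converge weakly to measures $\mu_1,\mu_2$ satisfying \textup{(H)}. Then $AUB_0U^*$ has sine statistics at every bulk point of $\mu_1\boxtimes\mu_2$.
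\end{thm}

\begin{proof}
We may diagonalize $A$ and $B_0$, and multiply $A$ by a scalar so that the bulk point is $1$. With the notation of Lemma \ref{micro}, \eqref{DR} and \eqref{norms} give
\begin{equation}\label{dbound}
N^{-2}\big(|D_Zm_y(z')|+|D_Z\overline{m_y(z')}|\big)\le\frac{C|\Im M_N(\zeta')|}{|\Im\zeta|\,|\Im\zeta'|}.
\end{equation}

We first prove that $M_N$ is tight. Let $\zeta=\zeta'=iT$ and $v=(m,m_A,m_{A^*})$. Recall that $G=\dv Z$ is a quadratic polynomial in $v$. The function $\Phi=\overline G/(1+|v|^2)^2$ has gradient $O((1+|v|)^{-3})$, so \eqref{ward} and \eqref{dbound} imply
\[
\E\frac{|G|^2}{(1+|v|^2)^2}\le\frac C{T^2}
\]
for large $N$, with $C$ independent of $T$. In view of \eqref{m1} and \eqref{m2},
\[
\limsup_{N\to\infty}\mathbb P\big(|M_N(iT)|>2\pi\rho\big)\le CT^{-2}.
\]
Since $T$ is arbitrary, tightness follows.

Let $M$ be a limit in distribution of a subsequence. Fix $\zeta$ and a test function $\Phi$. Apply \eqref{ward} to $\Phi(M_N)\chi(m_A(z),m_{A^*}(z))$, where $\chi$ is smooth, has compact support, and equals one on a large ball. All the terms are bounded uniformly in $N$, by \eqref{dbound}. By \eqref{m1}, the ball can be chosen so that, with probability tending to one, the argument of $\chi$ lies in its interior whenever $M_N$ is in the support of $\Phi$. We can therefore pass to the limit by means of \eqref{m2} and \eqref{m3}. Division by $\gamma$ gives \eqref{loop}. By Theorem \ref{char}, the process $\{x_q\}$ converges to the determinantal process with kernel $K_\rho$, as required.
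\end{proof}

\section{Products on $\R_+$ and Sums on $\R$}

The remaining two models in \eqref{models} can be treated together. Set
\[
T_\lambda(a)=\lambda/a\quad\text{for products},\qquad T_\lambda(a)=\lambda-a\quad\text{for sums}.
\]
In both cases, the multiplicity of $\lambda$ as an eigenvalue is $\dim\ker(B-T_\lambda(A))$. Write $G_\mu(z)=\int(t-z)^{-1}d\mu(t)$. The subordination theorems \cite{Bi,BB} provide analytic maps $\Omega_1,\Omega_2:\C^+\to\C^+$ with the following properties. For products, $\arg\Omega_j(z)\ge\arg z$ and
\[
zG_\nu(z)=\Omega_1G_{\mu_1}(\Omega_1)=\Omega_2G_{\mu_2}(\Omega_2)=\frac{\Omega_1\Omega_2}{z-\Omega_1\Omega_2}.
\]
For sums,
\[
G_\nu(z)=G_{\mu_1}(\Omega_1)=G_{\mu_2}(\Omega_2)=\frac1{z-\Omega_1-\Omega_2}.
\]
In terms of $p=\Omega_2$ and $q=T_z(\Omega_1)$, either set of equations implies
\begin{equation}\label{pq}
\int\frac{d\mu_2(b)}{b-p}=\frac1{q-p},\quad\int\frac{d\mu_1(a)}{T_z(a)-q}=\frac1{p-q},\quad G_\nu(z)=-\int\frac{\partial_zT_z(a)}{T_z(a)-q}\,d\mu_1(a).
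\end{equation}
Note that a bulk point of a measure on $\R_+$ is strictly positive.

\begin{lem}\label{pqlem}
Assume \textup{(H)}, and let $E$ be a bulk point of $\nu$. Then \eqref{pq} holds at $z=E$ for some $p\in\C^+$ and $q\in\C^-$, where $G_\nu(E)$ denotes the boundary value.
\end{lem}

\begin{proof}
Let $z$ tend to $E$ vertically. For sums, $\Omega_1+\Omega_2$ has a limit in $\C^+$. Along a subsequence, one $\Omega_j$ has imaginary part bounded away from zero. It cannot tend to infinity, since $G_\nu(E)\ne0$. For products, $\arg\Omega_1+\arg\Omega_2$ has a limit in $(0,\pi)$. Along a subsequence, one $\arg\Omega_j$ stays in a compact subset of $(0,\pi)$. This $\Omega_j$ cannot tend to $0$ or $\infty$, since $EG_\nu(E)$ is not real.

In either case we may assume that one $\Omega_j$ converges in $\C^+$, and the corresponding equation in \eqref{pq} passes to the limit. If $\mu$ is not a point mass, the Cauchy--Schwarz inequality shows that $w\mapsto w+1/G_\mu(w)$ maps each open half-plane into the opposite one. Thus $p$ and $q$ converge in $\C^+$ and $\C^-$, respectively, and all three equations pass to the limit.
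\end{proof}

\begin{thm}\label{line}
Let $A$ and $B_0$ be positive definite matrices whose spectral distributions converge weakly to probability measures $\mu_1,\mu_2$ on $\R_+$ satisfying \textup{(H)}. Then $A^{1/2}UB_0U^*A^{1/2}$ has sine statistics at every bulk point of $\mu_1\boxtimes\mu_2$.

For Hermitian matrices, with limits $\mu_1,\mu_2$ on $\R$ satisfying \textup{(H)}, the sum $A+UB_0U^*$ has sine statistics at every bulk point of $\mu_1\boxplus\mu_2$.
\end{thm}

\begin{proof}
Take $A$ diagonal, let $E$ be a bulk point, and put $c(x)=(x-i)/(x+i)$. For real $\lambda$ near $E$, consider the unitary matrix
\[
W(\lambda)=c(T_\lambda(A))\,c(B)^*.
\]
We have $c(B)-c(T)=2i(B+i)^{-1}(B-T)(T+i)^{-1}$. Thus the multiplicity of $\lambda$ in the original model equals the multiplicity of $1$ as an eigenvalue of $W(\lambda)$.

Let $p,q$ be given by Lemma \ref{pqlem}, and set $\omega_1=\overline{c(\bar q)}$ and $\omega_2=c(p)$. These points lie in $\D$, and $(c(x)-\omega_2)/(1-\omega_1c(x))$ is a nonzero constant multiple of $(x-p)/(x-q)$. With $d(a)=c(T_E(a))$, the first two equations in \eqref{pq} therefore become
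\[
\int\frac{\overline{c(b)}-\omega_1}{1-\omega_2\overline{c(b)}}\,d\mu_2(b)=0,\qquad\int\frac{d(a)-\omega_2}{1-\omega_1d(a)}\,d\mu_1(a)=0.
\]
This is the system \eqref{sub}, at $z=1$, for the limiting distributions of the two factors of $W(E)$. These distributions satisfy (H). By Lemma \ref{bulk} and Theorem \ref{circle}, $W(E)$ has sine statistics at $1$, with the density $\widetilde\rho$ given by \eqref{rho}.

Next, $W'(\lambda)=iy_\lambda(A)W(\lambda)$, where
\[
y_\lambda(a)=\frac{2\,\partial_\lambda T_\lambda(a)}{1+T_\lambda(a)^2}
\]
is positive and bounded uniformly for $\lambda$ near $E$. Choose analytic eigenangles $\theta_j(\lambda)$, with $\theta_j(E)\in(-\pi,\pi]$, and corresponding unit eigenvectors $v_j(\lambda)$. Then $\theta_j'=\langle y_\lambda(A)v_j,v_j\rangle\in(0,C]$. Put
\[
\kappa=\int\frac{y_E(a)\,d\mu_1(a)}{|1-\omega_1d(a)|^2}\bigg/\int\frac{d\mu_1(a)}{|1-\omega_1d(a)|^2}>0.
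\]
For $\lambda=E+x/N$, let $\Delta_N(x)$ be the norm of the compression of $y_\lambda(A)-\kappa$ to the spectral subspace of $W(\lambda)$ for the arc $|\theta|\le N^{-5/9}$. Lemma \ref{que} shows that $\Delta_N(x)\to0$ in probability for each fixed $x$. Since $\Delta_N$ is bounded, $\E\int_{-K}^K\Delta_N(x)dx\to0$ for every $K$. Consequently
\[
N\theta_j(E+x/N)=N\theta_j(E)+\kappa x+o_P(1),
\]
uniformly as $x$ and $N\theta_j(E)$ range over bounded sets. Each $\theta_j$ is strictly increasing, and only those with $N\theta_j(E)$ bounded can meet $2\pi\mathbb Z$ for bounded $x$. It follows that the points $N(\lambda_j-E)$ have the same limit as the points $-N\theta_j(E)/\kappa$. This limit is the determinantal process with kernel $K_{\kappa\widetilde\rho}$.

It remains to identify the density. For real $T$,
\[
\frac{1-|\omega_1|^2}{|1-\omega_1c(T)|^2}=-(1+T^2)\,\Im\frac1{T-q}.
\]
Hence \eqref{rho} and the last equation in \eqref{pq} give
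\[
\kappa\widetilde\rho=-\frac1\pi\Im\int\frac{\partial_ET_E(a)}{T_E(a)-q}\,d\mu_1(a)=\frac1\pi\Im G_\nu(E)=\rho.\qedhere
\]
\end{proof}

\section{Infinitesimal Arrays}

Let $A_{nk}$, $1\le k\le k_n$, be matrices of size $N=N_n\to\infty$, either all unitary or all positive definite. Assume that their spectral distributions $\nu_{nk}$ form an infinitesimal array, that is, $\nu_{nk}\to\delta_1$ weakly, uniformly in $k$. Let $B_{nk}=U_{nk}A_{nk}U_{nk}^*$, where the $U_{nk}$ are independent Haar unitaries. Given scalars $\alpha_n$ in $\T$ or $\R_+$, respectively, put
\[
X_n=\alpha_nB_{n1}\cdots B_{nk_n}\qquad\text{or}\qquad X_n=\alpha_n\big|B_{n1}^{1/2}\cdots B_{nk_n}^{1/2}\big|^2,
\]
and $\nu_n=\delta_{\alpha_n}\boxtimes\nu_{n1}\boxtimes\cdots\boxtimes\nu_{nk_n}$. As usual, $\psi_\mu(z)=\int zt(1-zt)^{-1}d\mu(t)$, and the transform $S_\mu(w)=(1+w)\psi_\mu^{-1}(w)/w$ is multiplicative under $\boxtimes$.

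We recall what is needed from \cite[Theorems 3.3, 4.3 and 4.4]{BW}. Each $\nu_{nk}$ is rescaled by a centering constant to a measure $\nu^\circ_{nk}$, and the numbers
\[
s_{nk}=\int\frac{|t-1|^2}{1+|t|^2}\,d\nu^\circ_{nk}(t)
\]
tend to zero uniformly in $k$. The $k$th factor contributes a real number to a sum $\gamma_n$, and a positive measure of mass $s_{nk}$ to a sum $\sigma_n$ on the compact space $\T$ or $[0,+\infty]$. The scalar $\alpha_n$ contributes $\arg\alpha_n$ or $-\log\alpha_n$ to $\gamma_n$. On $\T$, the measures $\nu_n$ converge to Haar measure exactly when $\sum_ks_{nk}\to\infty$. Convergence to any other limit, on either space, is equivalent to convergence of $(\gamma_n,\sigma_n)$ to a pair $(\gamma,\sigma)$, with $\gamma_n$ taken modulo $2\pi$ on $\T$. The limit $\nu_\boxtimes^{\gamma,\sigma}$ depends continuously on this pair, and it is a point mass exactly when $\sigma=0$. Finally, the estimates in \cite[Proposition 2.2, Lemmas 3.1 and 4.1]{BW} give
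\begin{equation}\label{Sest}
S_{\nu^\circ_{nk}}(-u)=1+O(s_{nk})
\end{equation}
for fixed $u\in(0,1)$ on $\R_+$, and uniformly for small $u>0$ on $\T$.

Since $k_n$ is unrestricted, Voiculescu's theorem does not apply directly to $X_n$.

\begin{lem}\label{global}
If $\nu_n$ converges weakly to a probability measure $\nu$ on $\T$ or $\R_+$, then the spectral distribution of $X_n$ converges weakly to $\nu$ in probability.
\end{lem}

\begin{proof}
Suppose first that $\nu$ is not Haar measure. We omit the index $n$ from the factors, and recall that $\sum_ks_k$ is bounded. Fix $u\in(0,1)$, sufficiently small in the unitary case, and write
\[
\widehat Y=(Y-1)(1-u+uY)^{-1},\qquad v=u(1-u).
\]
Normalize the factors by setting $B_k'=S_{\nu_{nk}}(-u)B_k$, and let $b_k=\widehat{B_k'}$. By the definition of the $S$-transform, $\tau(b_k)=0$. Put $Y_0=1$, and define $Y_k=Y_{k-1}B_k'$ in the unitary case and $Y_k=(B_k')^{1/2}Y_{k-1}(B_k')^{1/2}$ in the positive case. We have
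\[
\|b_k\|\le C,\qquad\|b_k\|_2^2\le Cs_k,\qquad\|\widehat{Y_k}\|\le C.
\]
The second bound follows from \eqref{Sest}. The other two are automatic for positive matrices. In the unitary case they hold for small $u$, because \eqref{Sest} bounds the moduli of all products of the normalizing constants. We claim that $t_k=\tau(\widehat{Y_k})$ tends to zero in probability, uniformly in $k$.

Write $x=\widehat{Y_{k-1}}$ and $b=b_k$. The factorization
\[
1-u+uY_{k-1}B_k'=(1-u+uY_{k-1})(1+vxb)(1-u+uB_k')
\]
gives $t_k=\tau[(x+b+(1-2u)xb)(1+vxb)^{-1}]$. If the spectral radius of $xb$ is small, it follows that
\begin{equation}\label{series}
t_k-t_{k-1}=\sum_{l\ge1}(-v)^{l-1}\tau\big(yb(xb)^{l-1}\big),\qquad y=1+(1-2u)x-vx^2.
\end{equation}
Condition on the first $k-1$ factors. The term $l=1$ has mean zero, and variance $O(s_k/N^2)$ by \eqref{poinc}. The term $l=2$ has modulus $O(s_k)$. Its mean is $O(s_k(|t_{k-1}|+N^{-2}))$, because
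\[
\E[bxb]=\tau(b^2)\frac{N^2\tau(x)-x}{N^2-1}.
\]
The fluctuations of these two terms thus form a martingale whose total variance tends to zero.

For $l\ge3$, let $\beta=\||b|^{1/6}x|b|^{1/6}\|$. Since $b$ is normal, the spectral radius of $xb$ is at most $C\beta$. H\"older's inequality, with three factors $|b|^{2/3}$ measured in $\|\cdot\|_3$, bounds the $l$th term of \eqref{series} by $C^l\beta^{l-1}s_k$. Given $\varepsilon>0$, let $\Pi$ be the spectral projection of $|b|^{1/6}$ for $(\varepsilon,\infty)$. Then
\[
\beta\le C\big(|t_{k-1}|+\varepsilon+\|\Pi(x-t_{k-1})\Pi\|\big).
\]
The projection $\Pi$ is uniformly distributed and independent of $x$, and its rank is at most $C\varepsilon^{-12}Ns_k=o(N)$. Concentration on the sphere, together with a net in the unit sphere of the range of $\Pi$, shows that the last norm is at most $\varepsilon$ outside an event of probability $e^{-c(\varepsilon)N}$. Moreover, $\Pi\ne0$ for at most $C\varepsilon^{-12}N$ indices $k$. With probability tending to one, we therefore have
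\[
|t_k|\le\varepsilon+C\sum_{j\le k}s_j(|t_{j-1}|+\varepsilon)
\]
for as long as $t_0,\dots,t_{k-1}$ remain below a small fixed constant in modulus. Here $C$ does not depend on $\varepsilon$, so Gronwall's inequality proves the claim.

Now $Y_{k_n}=S_{\nu_n}(-u)X_n$. The claim says that the $\psi$-transform of the spectral distribution of $X_n$, evaluated at $\psi_{\nu_n}^{-1}(-u)$, tends to $-u$ in probability. Hence this transform converges to $\psi_\nu$ at the points $\psi_\nu^{-1}(-u)$, for all $u$ in an interval. These values determine a probability measure on $\T$ or on $[0,+\infty]$, and the assertion follows by compactness.

Finally, let $\nu$ be Haar measure. Consider an initial block of factors with $\sum s_k\le K$. By the preceding case and compactness, its spectral distribution is asymptotic in probability to the corresponding free convolution. This remains true if $K\to\infty$ slowly enough, and then, for the longest such block, the free convolution tends to Haar measure. Condition on the spectra of this block and of the product of the remaining factors. Voiculescu's theorem completes the proof, since the free convolution of Haar measure with any measure is Haar measure.
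\end{proof}

\begin{thm}\label{arrays}
Suppose that $N_n\to\infty$, the array $\{\nu_{nk}\}$ is infinitesimal, and $\nu_n$ converges weakly to a probability measure $\nu$ on $\T$ or $\R_+$. Then $X_n$ has sine statistics at every bulk point of $\nu$. In particular, in the unitary case, the condition $\sum_ks_{nk}\to\infty$ implies sine statistics at every point of $\T$.
\end{thm}

\begin{proof}
We may pass to subsequences, and we may assume that $\nu$ has a bulk point. Its support is then infinite. We will divide each row into two consecutive blocks whose free convolutions, after $\alpha_n$ is factored suitably, converge to measures $\mu_1,\mu_2$ satisfying (H), with $\mu_1\boxtimes\mu_2=\nu$.

If $\nu=\nu_\boxtimes^{\gamma,\sigma}$, then $\sigma\neq0$. For small $\varepsilon>0$, choose the first block so that $\sum s_{nk}\to\varepsilon$, and choose its scalar so that it contributes zero to $\gamma_n$. Along a subsequence the two limits are
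\[
\mu_1=\nu_\boxtimes^{0,\sigma'},\qquad\mu_2=\nu_\boxtimes^{\gamma,\sigma-\sigma'},
\]
where $\sigma'\le\sigma$ has mass $\varepsilon$. The first measure is not a point mass. The second tends to $\nu$ as $\varepsilon\to0$, so its support has at least three points when $\varepsilon$ is small. If $\nu$ is Haar measure, choose the first block with $\sum s_{nk}\to1$. Then $\mu_1$ is not a point mass and $\mu_2$ is Haar measure.

In the unitary case, $X_n$ is the product of the two block products. In the positive case, write $X_n=|\Pi_1\Pi_2|^2$, where $\Pi_j$ is the product of the square roots of the factors in the $j$th block, including its scalar. Then $X_n$ has the same eigenvalues as $(\Pi_1^*\Pi_1)(\Pi_2\Pi_2^*)$. In both cases the two factors are independent and invariant in law under unitary conjugation. By Lemma \ref{global}, their spectral distributions converge to $\mu_1$ and $\mu_2$, almost surely along a further subsequence. Conditioning on their eigenvalues and applying Theorem \ref{circle} or Theorem \ref{line} gives the result.
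\end{proof}

\end{document}
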